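# Saddle Points without the Slater Condition in Finite Discounted Markov Decision Processes with Utility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—An expected utility of the total discounted reward is maximized under finitely many expected-utility constraints. The known saddle-point theorem for this problem requires the Slater condition. For continuous constraint utilities on an open interval, we determine exactly when this condition can be dropped. A saddle point exists in every finite model, for every smooth objective utility and every feasible threshold vector, if and only if the constraint utilities are smooth and each derivative of each nonnegative combination of them either has no zero or vanishes identically. The multipliers can then be bounded uniformly in the thresholds. If countably many states or a continuum of actions are allowed, no nonconstant continuous constraint utility has this property.

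**Keywords**—Markov decision processes, Utility constraints, Saddle point, Slater condition, Error bound, Moment optimality.

## 1. INTRODUCTION AND PROBLEM FORMULATION

A decision maker who answers to several parties may have to maximize one expected utility of a reward while holding others within prescribed bounds. For discounted Markov decision processes (MDPs), Kadota, Kurano and Yasuda [1, Theorem 2.2] proved that the Lagrangian of this problem has a saddle point if some policy satisfies all constraints strictly. This Slater condition excludes natural cases, such as a party that insists on the best expected utility available to it.

For linear utilities in a finite model the condition is unnecessary, because the problem is a finite linear program [2]. Nonlinear utilities admit no such reduction in general. Even with one state, rewards 0 and 1 and discount factor 1/2, maximizing a quadratic utility may require the policy to produce the binary digits of an irrational number.

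In this paper we find all finite families of continuous constraint utilities for which the Slater condition can be removed in every finite model and for every smooth objective. They include any family of exponential utilities whose risk sensitivities have a common sign. For positive rewards, they also include any family of lower bounds on logarithmic and concave power utilities. The saddle-point theorem of [1] allows infinite models and semicontinuous utilities, whereas ours needs a finite model and a smooth objective. We show that neither restriction can be removed.

MDPs with general utility are studied in [3,4], and occupation-measure formulations are given in [5]. Kumar *et al.* [6] approximate problems with exponential-utility constraints by finite-horizon ones. Moghimi and Ávila Pires [7] give a Lagrangian algorithm for the model of [1] and note the difficulty caused by a lack of strict feasibility. We know of no earlier theorem that supplies multipliers for nonlinear utilities of the infinite-horizon reward without a constraint qualification.

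Several of our tools are borrowed. Lemma 2.2 is Jaquette's construction of moment-optimal policies [8], with arbitrary signs. Jaquette [9] also showed that a single exponential utility has an ultimately stationary optimal policy (see [10] for a recent proof), and Lemma 2.4(i) is a uniform version of that idea. Feinberg and Shwartz [11] use a related elimination of actions for constraints with several discount factors. Lemma 2.4(ii) is an error bound in the spirit of Hoffman [12]. The passage from signs of finite differences to smoothness is classical [13].

A *model* consists of
$$(S,\{A(i)\}_{i\in S},q,r,\beta,\nu).$$
The state space $S$ is countable, and the action sets $A(i)$ are nonempty closed subsets of a compact metric space. The transition probabilities $q_{ij}(a)$ and rewards $r(i,a,j)$ are continuous in $a$. The discount factor is $\beta\in(0,1)$, and $\nu$ is the initial distribution. The model is *finite* if $S$ and all $A(i)$ are finite. We fix an open interval $J\subset\mathbf R$, on which all utilities are defined, and consider only models that satisfy the following.

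ASSUMPTION 1. *The smallest closed interval $I$ containing all the numbers $r(i,a,j)/(1-\beta)$ is a compact subset of $J$.*

Let $X_t$, $\Delta_t$ and $H_t=(X_0,\Delta_0,\dots,X_t)$ be the state, action and history at time $t$. Let $\Pi$ be the set of randomized history-dependent policies, and let $E_\pi$ denote expectation under $\pi$ and $\nu$. Private randomization and memory add nothing to $\Pi$, since the conditional laws of $\Delta_t$ given $H_t$ define a policy that generates the same process. Put
$$\mathcal B_t:=\sum_{t'<t}\beta^{t'}r(X_{t'},\Delta_{t'},X_{t'+1}),\qquad \mathcal B:=\lim_{t\to\infty}\mathcal B_t .$$
By Assumption 1, $\mathcal B\in\mathcal B_t+\beta^tI\subset I$.

Let $g$ and $h=(h_1,\dots,h_k)$ be continuous on $J$, and let $\alpha\in\mathbf R^k$. Vector inequalities are componentwise.

**Problem A:** *maximize $E_\pi g(\mathcal B)$ subject to $E_\pi h(\mathcal B)\le\alpha$.*

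We call $\alpha$ *feasible* if some policy satisfies the constraints, and we then write $v(\alpha)$ for the optimal value. For $\lambda\in\mathbf R^k_+$, define
$$g_\lambda:=g+\lambda\cdot(\alpha-h),\qquad L(\pi,\lambda):=E_\pi g_\lambda(\mathcal B),\qquad D(\lambda):=\sup_{\pi\in\Pi}L(\pi,\lambda).$$
A *saddle point* is a pair $(\pi^*,\lambda^*)$ with $L(\pi,\lambda^*)\le L(\pi^*,\lambda^*)\le L(\pi^*,\lambda)$ for all $\pi\in\Pi$ and $\lambda\ge0$. The following result does not use the Slater condition.

LEMMA 1.1. *(See [1, Lemmas 2.1 and 2.2].) The set of distributions of $\mathcal B$ under $\pi\in\Pi$ is convex and weakly compact. If $\alpha$ is feasible, then Problem A has a solution and $v(\alpha)=\inf_{\lambda\ge0}D(\lambda)$.*

Note that $\inf_{\lambda\ge 0} L(\pi,\lambda)$ equals $E_\pi g(\mathcal B)$ if $\pi$ satisfies the constraints and $-\infty$ otherwise. Hence, for feasible $\alpha$, the saddle points are exactly the pairs formed by a solution of Problem A and a minimizer of $D$. The question is therefore whether $D$ attains its infimum.

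Section 2 gives a sufficient condition on $h$. Section 3 proves that it is necessary and applies it to exponential and other utilities.

## 2. SADDLE-POINT THEOREM WITHOUT THE SLATER CONDITION

In this section the model is finite. The Slater condition is replaced by a condition that involves neither $\alpha$ nor any policy.

CONDITION $R_N$. *Each $h_l$ belongs to $C^N(J)$. For every $\mu\in\mathbf R^k_+$ and $1\le n\le N$, the derivative $\mu\cdot h^{(n)}$ either has no zero in $J$ or vanishes identically.*

Condition $R_\infty$ means that $R_N$ holds for all $N$. Put $c_n(\mu):=\min_I|\mu\cdot h^{(n)}|$.

LEMMA 2.1. *Let $h_1,\dots,h_k\in C^N(J)$. Condition $R_N$ holds iff, for each $1\le n\le N$, every $h_l^{(n)}$ is zero-free or identically zero, and either*

(a) *no two of the $h_l^{(n)}$ have strictly opposite signs, or*

(b) *all the $h_l^{(n)}$ are scalar multiples of one of them.*

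*In that case there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that*
$$|\mu\cdot h^{(n)}(x)-\mu\cdot h^{(n)}(y)|\le\omega(|x-y|)\,c_n(\mu)\tag{2.1}$$
*for all $x,y\in I$, $\mu\ge0$ and $1\le n\le N$.*

PROOF. Assume $R_N$. If $h_l^{(n)}>0>h_{l'}^{(n)}$, some positive combination of the two vanishes at a point, hence everywhere, so they are proportional. Any other nonzero $n$th derivative is opposite in sign to one of these two, which gives (b). The converse is clear.

By uniform continuity, choose $\omega$ so that (2.1) holds for the unit vectors $\mu$. In case (a), we have $\sum_l\mu_l\min_I|h_l^{(n)}|\le c_n(\mu)$, and (2.1) follows by addition. In case (b), it follows by scaling. ∎

Only finitely many derivatives matter in a given model. For a deterministic stationary policy $\varphi$, let $Y_i$ be the total discounted reward from state $i$ under $\varphi$. Let $Y_{i,a}$ be the same reward when $a$ is used first and $\varphi$ afterwards. The *order* of $(i,a)$ relative to $\varphi$ is the least $n\ge1$ for which
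$$\zeta_n(i,a):=E\,Y_{i,a}^n-E\,Y_i^n\ne0 .$$
If there is no such $n$, the order is infinite, and the two bounded variables have the same distribution. The *depth* of the model is the largest finite order among the finitely many triples $(\varphi,i,a)$, or 1 if all orders are infinite.

For the rest of this section, $N$ is the depth, Condition $R_N$ is assumed, and
$$\|f\|:=\max_{0\le n\le N}\max_I|f^{(n)}|.$$

LEMMA 2.2. *(Cf. [8].) For each $\sigma\in\{-1,1\}^N$ there is a deterministic stationary policy $\varphi$ such that $\sigma_n\zeta_n(i,a)>0$ whenever $(i,a)$ has finite order $n$ relative to $\varphi$.*

PROOF. Start with $A_0(i)=A(i)$ and $M_0\equiv1$. Given $A_{n-1}$ and $M_0,\dots,M_{n-1}$, put, for $w\in\mathbf R^S$,
$$Q_n^w(i,a):=\sum_jq_{ij}(a)\Big[\beta^nw(j)+\sum_{p<n}\binom np r(i,a,j)^{n-p}\beta^pM_p(j)\Big].$$
The map $w\mapsto\sigma_n\min_{a\in A_{n-1}(\cdot)}\sigma_nQ_n^w(\cdot,a)$ is a contraction. Let $M_n$ be its fixed point, and let $A_n(i)$ be the set of minimizing actions. Choose $\varphi(i)\in A_N(i)$.

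If the lower moments of $Y_i$ are $M_0(i),\dots,M_{n-1}(i)$, then both $M_n$ and $(EY_i^n)_i$ solve $w(i)=Q_n^w(i,\varphi(i))$. This equation has a unique solution. By induction, $EY_i^n=M_n(i)$ and $EY_{i,a}^n=Q_n^{M_n}(i,a)$ for $n\le N$.

A finite order $n$ is at most $N$. If $(i,a)$ has order $n$, then $a$ belongs successively to $A_0(i),\dots,A_{n-1}(i)$. Hence $\sigma_n\zeta_n(i,a)\ge0$, and this number is nonzero. ∎

Given $\varphi$, a function $f\in C^1(J)$ and a possible value $s$ of $\mathcal B_t$, define
$$W_t^f(s,i):=Ef(s+\beta^tY_i),\qquad d_t^f(s,i,a):=Ef(s+\beta^tY_{i,a})-W_t^f(s,i).$$
Omitted arguments are understood to be $\mathcal B_t,X_t,\Delta_t$. We have $E_\pi[W^f_{t+1}\mid H_t,\Delta_t]-W_t^f=d_t^f$. Moreover, $d_t^f=O(\beta^t)$ and $W_t^f\to f(\mathcal B)$, both uniformly. Therefore
$$E_\pi\big[f(\mathcal B)-W_t^f\mid H_t,\Delta_t\big]=E_\pi\Big[\sum_{t'\ge t}d_{t'}^f\Bigm| H_t,\Delta_t\Big].\tag{2.2}$$

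For each $\mu\ge0$, choose $\sigma$ with $\sigma_n\,\mu\cdot h^{(n)}\ge0$ on $J$ for $1\le n\le N$. Let $\varphi_\mu$ be the corresponding policy of Lemma 2.2.

LEMMA 2.3. *There are $T\ge1$ and $C_1,C_2>0$, independent of $\mu$, with the following property. Let $\varphi=\varphi_\mu$ and $t\ge T$, and let $(i,a)$ have finite order $n$. Then, for all $f\in C^N(J)$,*
$$|d_t^f(s,i,a)|\le C_1\|f\|\beta^{nt},\qquad d_t^{\mu\cdot h}(s,i,a)\ge C_2\,c_n(\mu)\beta^{nt},\tag{2.3}$$
*and $d_t^{\mu\cdot h}(s,i,a)=0$ if $c_n(\mu)=0$. If the order is infinite, then $d_t^f(s,i,a)=0$.*

PROOF. Put $\varepsilon=\beta^t$, fix $y_0\in I$, and expand $f$ to order $n$ at $x=s+\varepsilon y_0\in I$. The moments of $Y_{i,a}-y_0$ and $Y_i-y_0$ agree below order $n$ and differ by $\zeta=\zeta_n(i,a)$ at order $n$. Writing $|I|$ for the length of $I$, we get
$$\big|n!\,\varepsilon^{-n}d_t^f-\zeta f^{(n)}(x)\big|\le2|I|^n\max_{y\in I,\ |y-x|\le\varepsilon|I|}|f^{(n)}(y)-f^{(n)}(x)|.\tag{2.4}$$
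This gives the first inequality in (2.3).

For $f=\mu\cdot h$, Lemma 2.2 gives $\zeta f^{(n)}(x)\ge|\zeta|c_n(\mu)$. By (2.1), the right side of (2.4) is at most $2|I|^n\omega(\varepsilon|I|)c_n(\mu)$. Choose $T$ so that $2|I|^n\omega(\beta^T|I|)\le|\zeta|/2$ for all of the finitely many triples $(\varphi,i,a)$ of finite order. The second inequality follows.

If $c_n(\mu)=0$, then $\mu\cdot h^{(n)}\equiv0$ by $R_N$, and (2.4) gives $d_t^{\mu\cdot h}=0$. The last assertion holds because the two distributions coincide. ∎

Thus a late deviation from $\varphi_\mu$ that raises $\mu\cdot h$ changes any other smooth utility by at most a comparable amount. To sum these effects, put
$$h_*(\mu):=\min_{\pi\in\Pi}E_\pi\,\mu\cdot h(\mathcal B),\qquad G_\mu(\pi):=E_\pi\,\mu\cdot h(\mathcal B)-h_*(\mu).$$

LEMMA 2.4.

(i) *There is a finite set $\Psi\subset\Pi$ that contains, for every $\mu\ge0$, a policy $\psi$ with $G_\mu(\psi)=0$.*

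(ii) *For every $\mu\ge0$ there is $\kappa(\mu)<\infty$ with the following property. For each $\pi\in\Pi$ there is $\pi'\in\Pi$ with $G_\mu(\pi')=0$ and*
$$|E_\pi f(\mathcal B)-E_{\pi'}f(\mathcal B)|\le\kappa(\mu)\|f\|\,G_\mu(\pi)\quad\text{for all }f\in C^N(J).$$

PROOF. (i) Put $u=\mu\cdot h$ and $\varphi=\varphi_\mu$. Let $V_t=W_t^u$ for $t\ge T$, and for $t<T$ define backwards
$$V_t(s,i):=\min_{a\in A(i)}\sum_jq_{ij}(a)V_{t+1}(s+\beta^tr(i,a,j),j).$$
Along the process, let
$$\delta_t:=\sum_jq_{X_tj}(\Delta_t)V_{t+1}(\mathcal B_t+\beta^tr(X_t,\Delta_t,j),j)-V_t(\mathcal B_t,X_t).$$
For $t<T$, $\delta_t\ge0$ by construction. For $t\ge T$, $\delta_t=d_t^u\ge0$ by Lemma 2.3. Telescoping gives
$$E_\pi u(\mathcal B)=\sum_i\nu(i)V_0(0,i)+E_\pi\sum_t\delta_t.$$

Let $\psi$ use a minimizing action at every history before time $T$, and follow $\varphi$ from time $T$ on. All $\delta_t$ vanish under $\psi$, so
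$$G_\mu(\psi)=0,\qquad G_\mu(\pi)=E_\pi\sum_{t\ge0}\delta_t.\tag{2.5}$$
Only finitely many deterministic policies are stationary from time $T$ on, and $T$ does not depend on $\mu$. This proves (i).

(ii) If $u$ is constant, take $\pi'=\pi$. Otherwise, let $p$ be the largest $n\le N$ with $u^{(n)}\not\equiv0$. Then $c:=C_2\min_{1\le n\le p}c_n(\mu)>0$.

Let $\tau:=\inf\{t:\delta_t>0\}$. The policy $\pi'$ simulates $\pi$, but discards the action drawn at time $\tau$ and follows $\psi$ from that time on. All $\delta_t$ vanish under $\pi'$, so $G_\mu(\pi')=0$. The two processes coincide on $\{\tau=\infty\}$. We estimate the contributions of the other two events to $E_\pi f(\mathcal B)-E_{\pi'}f(\mathcal B)$.

Before time $T$, the variables $\delta_t$ take finitely many values. Let $\delta_*>0$ be a lower bound for the positive ones. By (2.5), the event $\{\tau<T\}$ contributes at most $2\|f\|G_\mu(\pi)/\delta_*$ in absolute value.

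The event $\{\tau=t\}$ is determined by $(H_t,\Delta_t)$. So, by (2.2), the event $\{T\le\tau<\infty\}$ contributes
$$E_\pi\Big[1_{\{T\le\tau<\infty\}}\sum_{t\ge\tau}d_t^f\Big].$$
For $t\ge T$, Lemma 2.3 leaves two possibilities.

- If $(X_t,\Delta_t)$ has order at most $p$, then $\delta_t\ge c\beta^{pt}$ and $|d_t^f|\le(C_1/c)\|f\|\delta_t$.
- Otherwise, $\delta_t=0$ and $|d_t^f|\le C_1\|f\|\beta^{(p+1)t}$.

The first possibility occurs at $t=\tau$, so $\beta^{p\tau}\le\delta_\tau/c$. Hence, on $\{T\le\tau<\infty\}$,
$$\sum_{t\ge\tau}|d_t^f|\le\frac{C_1\|f\|}{c}\sum_t\delta_t+\frac{C_1\|f\|\beta^{p\tau}}{1-\beta}\le\frac{2C_1\|f\|}{c(1-\beta)}\sum_t\delta_t .$$
Taking expectations and using (2.5) proves (ii). ∎

The constant $\kappa(\mu)$ need not be bounded in $\mu$. By part (i), however, finitely many directions $\mu$ suffice. This leads to the saddle-point theorem.

THEOREM 2.1. *Let the model be finite with depth $N$, and let $h$ satisfy $R_N$. There is a constant $\Lambda$, depending only on the model and $h$, with the following property. For every $g\in C^N(J)$ and every feasible $\alpha$, the Lagrangian has a saddle point $(\pi^*,\lambda^*)$ with*
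$$\sum_{l=1}^k\lambda_l^*\le\Lambda\|g\|.$$

PROOF. By Lemma 2.4(i), $\mathbf R_+^k$ is the union of the finitely many polyhedral cones
$$K_\psi:=\{\mu\ge0:\ \mu\cdot E_\psi h(\mathcal B)\le\mu\cdot E_{\psi'}h(\mathcal B)\text{ for all }\psi'\in\Psi\},\qquad\psi\in\Psi,$$
and $h_*(\mu)=\mu\cdot E_\psi h(\mathcal B)$ on $K_\psi$.

Fix one cone, with generators $\mu^1,\dots,\mu^P$, and write $G_e=G_{\mu^e}$. For $F\subset\{1,\dots,P\}$, put $\mu^F=\sum_{e\in F}\mu^e$. Since $h_*$ is linear on the cone, $G_{\mu^F}=\sum_{e\in F}G_e$. Define
$$\kappa:=\max_F\kappa(\mu^F),\qquad b:=\sum_e\|\mu^e\cdot h\|,$$
$$\theta_0:=0,\qquad\theta_{m+1}:=\theta_m+\kappa(\|g\|+b\theta_m).$$
Each $\theta_m$ is $\|g\|$ times a constant independent of $g$ and $\alpha$.

Let $\lambda=\sum_et_e\mu^e$ with all $t_e\ge0$. One of the $P+1$ disjoint intervals $(\theta_m,\theta_{m+1}]$, $0\le m\le P$, contains no $t_e$. For this $m$, put
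$$F:=\{e:t_e>\theta_{m+1}\},\qquad f:=g-\sum_{e\notin F}t_e\,\mu^e\cdot h.$$
Since $t_e\le\theta_m$ for $e\notin F$, we have $\kappa\|f\|\le\theta_{m+1}$. The Lagrangian can be written as
$$L(\pi,\lambda)=\Big[E_\pi f(\mathcal B)-\sum_{e\in F}t_eG_e(\pi)\Big]+\sum_{e\in F}t_e\big(\mu^e\cdot\alpha-h_*(\mu^e)\big)+\sum_{e\notin F}t_e\,\mu^e\cdot\alpha.\tag{2.6}$$

Apply Lemma 2.4(ii) to $\mu^F$. As long as $t_e\ge\theta_{m+1}$ for all $e\in F$, the supremum of the bracket over $\pi$ equals
$$\sup\{E_\pi f(\mathcal B):G_{\mu^F}(\pi)=0\},$$
which does not depend on these $t_e$. Also, $\mu^e\cdot\alpha\ge h_*(\mu^e)$ because $\alpha$ is feasible. By (2.6), lowering every $t_e$ with $e\in F$ to $\theta_{m+1}$ therefore does not increase $D$. After this change, all coefficients are at most $\theta_{P+1}$.

There are finitely many cones. Hence there is $\Lambda$ such that, for every $\lambda\ge0$, some $\lambda'\ge0$ satisfies $\sum_l\lambda'_l\le\Lambda\|g\|$ and $D(\lambda')\le D(\lambda)$. The continuous function $D$ thus attains its infimum on this compact set, and Lemma 1.1 gives the saddle point. ∎

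COROLLARY 2.1. *Under the assumptions of Theorem 2.1, let $g\in C^N(J)$.*

(i) *For all feasible $\alpha$ and $\alpha'$, $\ |v(\alpha)-v(\alpha')|\le\Lambda\|g\|\max_l|\alpha_l-\alpha_l'|$.*

(ii) *Add finitely many constraints $E_\pi\tilde h(\mathcal B)\le\tilde\alpha$ with arbitrary $C^N$ utilities. If some policy satisfies the added constraints strictly and also satisfies $E_\pi h(\mathcal B)\le\alpha$, then the enlarged problem has a saddle point.*

PROOF. If $\lambda^*$ is the multiplier for $\alpha$, then $v(\alpha')\le v(\alpha)+\lambda^*\cdot(\alpha'-\alpha)$. This gives (i).

For (ii), apply the Lagrange multiplier theorem under the Slater condition [14, Section 8.3] on the convex set of distributions satisfying $E_\pi h(\mathcal B)\le\alpha$. It yields $\tilde\lambda\ge0$ such that the enlarged problem has the same value as Problem A with objective $g+\tilde\lambda\cdot(\tilde\alpha-\tilde h)$. Theorem 2.1, applied to this objective, shows that the dual function of the enlarged problem attains that value. ∎

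COROLLARY 2.2. *Fix finite $S$ and $A(i)$, together with $q$, $\beta$ and $\nu$. The following holds for all rewards $r$ that satisfy Assumption 1 and lie outside a finite union of hyperplanes. If $g,h_1,\dots,h_k\in C^1(J)$ and all $h_l'<0$, or all $h_l'>0$, then a saddle point exists for every feasible $\alpha$.*

PROOF. For $a=\varphi(i)$, the order is infinite. For $a\ne\varphi(i)$, the policy $\varphi$ never uses $(i,a)$. So $\zeta_1(i,a)$ is a linear function of $r$ in which $r(i,a,j)$ has coefficient $q_{ij}(a)$, and this function is nonzero. Off the finitely many kernels of these functions, the depth is 1. Condition $R_1$ holds by Lemma 2.1. ∎

## 3. CHARACTERIZATION OF THE CONSTRAINT UTILITIES

We now prove that $R_\infty$ is necessary. The functions $h_l$ are assumed only to be continuous, and $\beta\in(0,1)$ is fixed. We use the following property.

(E) *A saddle point exists for every finite model with discount factor $\beta$, every objective $g(x)=\pm e^{\gamma x}$ with $\gamma>0$, and every feasible $\alpha$.*

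Fix $\mu\ge0$, an integer $n\ge1$ and a nondegenerate compact interval $K\subset J$, and put $u=\mu\cdot h$. Choose an integer $b\ge1/\beta$ and a number $\rho>0$ with $K+[-\rho,\rho(b+n)]\subset J$. Define
$$\Gamma_tf(z):=(\rho\beta^t)^{-n}\sum_{j=0}^n(-1)^{n-j}\binom njf(z+j\rho\beta^t).$$

LEMMA 3.1. *Under* (E), *there are $\eta>0$ and $t_0$ such that, for all $t\ge t_0$ and $z\in K$, either $\Gamma_tu(z)=0$ or $|\Gamma_tu(z)|\ge\eta$.*

PROOF. Suppose not. Then there are $t_m\to\infty$, points $z_m\to z^*$ in $K$, and a sign $\varsigma\in\{-1,1\}$ such that
$$0<\varsigma\,\Gamma_{t_m}u(z_m)\to0.$$
We construct a model that violates (E).

*Step 1: choice of a reward level.* Put $\ell=\rho(1-\beta)$, $Z_1=\{0\}$, and
$$Z_t:=\Big\{\ell\sum_{p=0}^{t-2}\beta^pw_p:\ w_p\in\{0,\dots,b\}\Big\},\qquad t\ge2.$$
By the greedy expansion, every point of $[0,\ell]$ lies within $\ell\beta^{t-2}$ of $Z_t$.

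Let $O_m$ be the set of $x\in(z^*-\ell,z^*)$ such that $0<\varsigma\Gamma_tu(x+s)<1/m$ for some $t\ge m$ and $s\in Z_t$. This set is open because $u$ is continuous.

It is also dense. Given $x$ in the interval, we have $z_{m'}-x\in(0,\ell)$ for large $m'$. Choose $s\in Z_{t_{m'}}$ within $\ell\beta^{t_{m'}-2}$ of $z_{m'}-x$. Then $z_{m'}-s$ belongs to $O_m$ for large $m'$ and tends to $x$. By Baire's theorem, there is $x_0\in\bigcap_mO_m$.

*Step 2: choice of the objective.* The space $\mathcal H=\operatorname{span}(1,h_1,\dots,h_k)$ is finite-dimensional, so $e^{\gamma x}\notin\mathcal H$ for some $\gamma>0$. Put
$$g(x)=\varsigma e^{\gamma x},\qquad\mathcal U=\mathcal H+\mathbf Rg,\qquad\mathcal U_0=\operatorname{span}(1,g,u).$$
Point evaluations span the dual of $\mathcal U$. Hence there are nonzero, finitely supported signed measures $\xi_1,\dots,\xi_P$ on $J$, with $P\ge0$, such that
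$$\mathcal U_0=\Big\{f\in\mathcal U:\int f\,d\xi_p=0\text{ for all }p\Big\}.\tag{3.1}$$
Each $\xi_p$ has total mass zero. After scaling, $\xi_p=\xi_p^+-\xi_p^-$ with probability measures $\xi_p^\pm$.

*Step 3: the model.* The states are $o_0,\dots,o_b$, $e_0,\dots,e_P$, and absorbing states $\langle y\rangle$ for the finitely many values $y$ used below. Every transition into $\langle y\rangle$, including its loop, pays $(1-\beta)y$.

- Each $o_w$ has one action, which leads to each of $o_0,\dots,o_b,e_0$ with equal probability. A move to $o_{w'}$ pays $(1-\beta)(x_0+\rho w')$, and a move to $e_0$ pays $(1-\beta)x_0$.
- State $e_0$ has two actions, $+1$ and $-1$. Action $a$ leads to $\langle x_0+\rho j\rangle$ with probability $2^{1-n}\binom nj$, for those $0\le j\le n$ with $(-1)^{n-j}=a$.
- State $e_p$, for $p\ge1$, has two actions. They lead to $\langle y\rangle$ with $y$ distributed as $\xi_p^+$ and $\xi_p^-$, respectively.

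All remaining rewards equal $(1-\beta)x_0$, and $\nu$ is uniform on $\{o_0,e_1,\dots,e_P\}$. Assumption 1 holds by the choice of $\rho$.

Almost every trajectory contains exactly one choice between two actions. If $e_0$ is reached at time $t$, then $\mathcal B=x_0+s+j\rho\beta^t$, where $s\in Z_t$ is determined by the history. Every pair $(t,s)$ with $s\in Z_t$ has positive probability. At such a history, the conditional expectation of $f(\mathcal B)$ under action $+1$ minus that under action $-1$ is
$$2^{1-n}(\rho\beta^t)^n\,\Gamma_tf(x_0+s).\tag{3.2}$$

*Step 4: there is no multiplier.* Define a policy $\pi^\circ$ as follows. At $e_0$, it takes the action with the smaller conditional expectation of $u(\mathcal B)$, breaking ties in favor of the larger conditional expectation of $g(\mathcal B)$. At each $e_p$ with $p\ge1$, it takes both actions with probability $1/2$. By (3.1), these two actions give the same expectations of $u$ and of $g$. Thus $\pi^\circ$ minimizes $E_\pi u(\mathcal B)$, and it maximizes $E_\pi g(\mathcal B)$ among the minimizers.

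Put $\alpha=E_{\pi^\circ}h(\mathcal B)$. A policy satisfying the constraints has $E_\pi u(\mathcal B)\le\mu\cdot\alpha=E_{\pi^\circ}u(\mathcal B)$, so it is one of these minimizers. Hence $\pi^\circ$ solves Problem A. By (E) and the remark after Lemma 1.1, $\pi^\circ$ maximizes $E_\pi g_\lambda(\mathcal B)$ for some $\lambda\ge0$.

Since $\pi^\circ$ uses both actions at $e_p$, we have $\int g_\lambda\,d\xi_p=0$ for all $p\ge1$. So $g_\lambda\in\mathcal U_0$. Because $g_\lambda-g\in\mathcal H$ and $g\notin\mathcal H$, it follows that
$$g_\lambda=g-\theta u+\text{const}\qquad\text{for some }\theta\in\mathbf R.$$

For each $m$, Step 1 provides $(t,s)$ with $0<\varsigma\Gamma_tu(x_0+s)<1/m$. At the corresponding history, $\pi^\circ$ takes action $-\varsigma$. Its optimality for $g_\lambda$ and (3.2) give $\varsigma\Gamma_tg_\lambda(x_0+s)\le0$. By the mean value theorem for finite differences,
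$$\gamma^ne^{\gamma x_0}\le\varsigma\Gamma_tg(x_0+s)\le\theta\varsigma\Gamma_tu(x_0+s)\le|\theta|/m.$$
This is impossible for large $m$. ∎

Together with Theorem 2.1, the lemma gives the characterization.

THEOREM 3.1. *Let $h_1,\dots,h_k$ be continuous on $J$, and fix $\beta\in(0,1)$. The following are equivalent.*

(i) *The Lagrangian has a saddle point for every finite model with discount factor $\beta$ satisfying Assumption 1, every $g\in C^\infty(J)$ and every feasible $\alpha$.*

(ii) *Property* (E) *holds.*

(iii) *Condition $R_\infty$ holds.*

PROOF. Theorem 2.1 shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii), and fix $\mu$, $n$ and $K$ as above. The function $\Gamma_tu$ is continuous on the interval $K$. By Lemma 3.1, for each $t\ge t_0$ one of
$$\Gamma_tu\equiv0,\qquad\Gamma_tu\ge\eta,\qquad\Gamma_tu\le-\eta$$
holds throughout $K$. One of the three holds for infinitely many $t$.

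As $t\to\infty$, $\Gamma_tu\to u^{(n)}$ in the sense of distributions on the interior of $K$. There, the distribution $u^{(n)}$ is therefore zero, at least $\eta$, or at most $-\eta$. In particular, it is a measure. Since this holds for every $n$, the function $u$ is $C^\infty$ on the interior of $K$, and each $u^{(n)}$ is zero-free or identically zero there.

Any two points of $J$ lie in the interior of some $K$, so the same holds on $J$. As $\mu\ge0$ was arbitrary, (iii) follows. ∎

Next we show that the restrictions on the model and the objective in Theorem 2.1 are needed.

PROPOSITION 3.1.

(i) *Let $h_1,\dots,h_k$ be continuous, with $h_1$ nonconstant. There are a model with finitely many states and actions in $[0,1]$, and a model with countably many states and at most two actions per state, each of which has no saddle point for some exponential objective and some feasible $\alpha$.*

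(ii) *Let $J=\mathbf R$, $k=1$ and $h_1(x)=e^x$. For each $N\ge1$, some finite model of depth $N$ has no saddle point for some $g\in C^{N-1}(\mathbf R)$ and some feasible $\alpha$.*

PROOF. (i) Choose $g(x)=e^{\gamma x}$ so that $1,h_1,g$ are linearly independent. They are then independent on some three points of $J$. By perturbing the uniform distribution on these points, we obtain $\varepsilon>0$ and probability measures $\xi_a$, continuous in $a\in[0,1]$, such that
$$\int h_1\,d\xi_a=\alpha_1+\varepsilon a^2,\qquad\int g\,d\xi_a=v_0+\varepsilon a$$
for some constants $\alpha_1$ and $v_0$. Let action $a$ lead from an initial state to $\langle y\rangle$, with $y$ distributed as $\xi_a$.

In the first model, there is one initial state, with action set $[0,1]$. In the second, initial state $m\ge1$ has probability $2^{-m}$ and action set $\{0,1/m\}$. Take $\alpha_l=\max_Ih_l$ for $l\ge2$.

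The first constraint forces $a=0$, so $v(\alpha)=v_0$. For any $\lambda\ge0$, however, we have $a-\lambda_1a^2>0$ for small $a>0$. Hence $D(\lambda)>v_0$ in both models.

(ii) Use the model of Step 3 above with $n=N$, $P=0$, $x_0=0$ and $\rho=1$. Only $e_0$ offers a choice, and the moments of its two lotteries first differ at order $N$. So the depth is $N$.

Let $\alpha_1=\min_\pi E_\pi e^{\mathcal B}$. Since $\Gamma_th_1>0$, the constraint forces action $-1$ at every history ending in $e_0$. Take $g(x)=\max(x,0)^{N-1/2}$. Then
$$\Gamma_tg(0)=\beta^{-t/2}\int_{[0,1]^N}g^{(N)}(y_1+\dots+y_N)\,dy\longrightarrow+\infty,$$
while $\Gamma_th_1(0)\to1$. For any $\lambda$, formula (3.2) with $s=0$ shows that action $+1$ is strictly better for $g_\lambda$ when $t$ is large. Hence no multiplier exists. ∎

We finish with the exponential case. As in [1], put $u_\delta(x)=\operatorname{sign}(\delta)e^{\delta x}$ for $\delta\ne0$, and $u_0(x)=x$. Let $h_l=u_{\delta_l}$ for all $l$, or $h_l=-u_{\delta_l}$ for all $l$.

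If no two of the $\delta_l$ have strictly opposite signs, case (a) of Lemma 2.1 holds for every $n$. If two of them do, their second derivatives have opposite signs and are not proportional. By Theorem 3.1, the Slater condition can be dropped for all finite models and smooth objectives *exactly when the risk sensitivities have a common sign*, zero being allowed. In particular, it can always be dropped in finite models for the single exponential constraint treated in [1, Section 3]. The description of optimal policies by action sets in [1, Theorem 3.1], which rests on a saddle point, is then valid at every feasible threshold.

Two further families satisfy $R_\infty$, because the $n$th derivative of each member has sign $(-1)^n$ or vanishes identically.

- On $J=(0,\infty)$, take any finite collection of the functions $-\log x$, $-x^p/p$ with $0\ne p\le1$, and $e^{-\delta x}$ with $\delta>0$. The constraints are lower bounds on the standard risk-averse utilities.
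- On $J=(-\infty,0)$, take the powers $(-x)^l$, $l\ge1$. This covers the constrained moment problem of [1] in finite models with negative rewards.

Theorem 3.1 concerns all finite models and all smooth objectives at once. For a particular model or objective, weaker conditions can suffice, as Corollary 2.2 shows. We have not treated discontinuous constraint utilities, such as threshold probabilities, and we have no bound on the depth in terms of the numbers of states and actions.
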